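# The minimum number of followers for time-varying enclosing formations of linear multi-agent systems: a Wronskian viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many followers are needed to enclose a moving leader by a time-varying formation (TVF). The agents are identical linear systems with $q\ge2$ outputs, and are stabilizable, detectable and output controllable. The followers' outputs must stay at a bounded distance from the leader's. From some time on, their convex hull must contain a ball of fixed radius around it, even if any $k$ followers are discarded. The minimum number is $q+2k+1$, except for an explicit family of agents, where it is $q+2k+2$. For $q\ge3$, the exceptions are the agents whose transfer matrix is, in suitable output coordinates, $[1,s,\dots,s^{q-2},s^q]^T$ times a row vector. For $q=2$, they are the agents whose two transfer matrix rows differ by an even scalar factor. The lower bounds hold for every controller, and periodic formations attain them. The formation class of Jiang, Peng, Wen and Rahmani is shown to need at most one follower more than the minimum. It is optimal for $q=2$, and for every $q\ge3$ there is an agent for which it is not.

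## 1. Introduction

Formation control is one of the basic cooperative tasks of multi-agent systems [1]. Among its standard applications is target enclosing, where a team has to keep a target surrounded [2,3]. For underactuated agents this task cannot be done with constant offsets. If an agent has fewer inputs than outputs, the offsets that it can hold lie in a proper subspace, so an enclosing formation has to keep moving.

Distributed protocols for such time-varying formations (TVF) are well developed. Dong and Hu [4] treated general linear agents under a feasibility condition on the shape. Jiang, Peng, Wen and Rahmani [5], building on the observers of Lv, Li, Duan and Chen [6], gave a fully distributed output feedback protocol for directed graphs and a leader with bounded input. They generate all offsets from one equation $\dot h_i=(A+BK_1)h_i$, which makes a feasibility check unnecessary, and they name target enclosing as an application. However, the shape is given in advance in these results. They do not say whether this equation produces an enclosing shape, how many followers it needs, or whether another design needs fewer.

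The feasibility of a prescribed formation was studied in [7,8]. Affine formation control [9,10] lets a nominal shape deform by a time-varying linear map, and is usually formulated for agents that can move in every output direction. For such agents the number of followers is a question of convex geometry, settled by Gale's lemma [11]. To our knowledge, the number has not been determined for general linear agents.

The question leads to generalized Wronskians $\det[p_a(d/dt)f_b]$, whose algebraic side is surveyed in [12]. We need to know when such a determinant can avoid zero along a closed curve $f$. For the ordinary Wronskian these are the classical nondegenerate closed curves [13,14]. We answer the question for arbitrary real polynomials $p_a$.

The contributions are as follows. All statements about agents assume identical, stabilizable, detectable and output controllable dynamics with $q\ge2$ outputs, and enclosing is meant as in Definition 2.

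- The minimum number of followers is found for every such agent (Theorem 3.11). It equals the geometric bound $q+2k+1$, except for an explicit family where a conservation law forces exactly one more.
- The shapes of [5] need at most one follower more than the minimum. They lose nothing for $q=2$, and lose one for some agent in each dimension $q\ge3$ (Corollary 3.12).
- A generalized Wronskian of $q\ge2$ independent polynomials avoids zero along some closed curve unless it belongs to the same explicit family (Theorem 3.10).
- For $q=2$ and a transfer matrix of rank one, the best ratio of margin to size for three followers is found within a factor of four (Theorem 3.13). The obstruction therefore also affects agents that are only close to exceptional, such as lightly damped ones.

## 2. Preliminaries and model formulation

### 2.1. Mathematical preliminaries

Write $D=d/dt$ and $\mathrm j=\sqrt{-1}$, and let $e_a$ be the $a$-th unit vector. A *trigonometric polynomial* is a finite sum $\sum c_\omega e^{\mathrm j\omega t}$ with rational frequencies $\omega$, so it is periodic.

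A *column* is a vector $P=[p_1,\dots,p_q]^T$ of real rational functions, and $\operatorname{span}P$ is the real span of its entries. It is *independent* if the entries are linearly independent over $\mathbb R$, and hence over $\mathbb C$. The columns *equivalent* to $P$ are $gTP$, where $g\neq0$ is a real rational function and $T$ is a real invertible matrix. Put
$$\Delta(s_1,\dots,s_q)=\det[P(s_1),\dots,P(s_q)].$$
We call $P$ *balanced* if $\Delta=0$ whenever $s_1+\dots+s_q=0$ and no $s_b$ is a pole. Equivalence preserves this property.

For $m\ge2$ let $E_m(s)=[1,s,\dots,s^{m-2},s^m]^T$. With $V$ the Vandermonde determinant, we have the classical identity
$$\det[E_m(s_1),\dots,E_m(s_m)]=(s_1+\dots+s_m)\,V(s_1,\dots,s_m).\tag{1}$$

**Definition 1.** An independent column with $q$ entries is *exceptional* if $q=2$ and $p_1/p_2$ is an even function, or if $q\ge3$ and the column is equivalent to $E_q$.

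Equivalence preserves this property too.

**Lemma 2.1 (Gale [11]).** *For $m\ge2$ and $k\ge0$ there are vectors $\mathbf a_1,\dots,\mathbf a_{m+2k+1}\in\mathbb R^m$ such that, for every $\xi\ne0$, at least $k+1$ of the numbers $\xi^T\mathbf a_i$ are positive.*

### 2.2. Model formulation

The leader $0$ and the followers $1,\dots,N$ obey
$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\tag{2}$$
where $x_i\in\mathbb R^n$, $y_i\in\mathbb R^q$, $q\ge2$, and the inputs are locally integrable. Let $y_{i0}=y_i-y_0$ and $G(s)=C(sI-A)^{-1}B$. Let $\mathcal R$ be the reachable subspace of $(A,B)$.

**Assumption 2.2.** $(A,B,C)$ is stabilizable, detectable and output controllable, the last meaning $C\mathcal R=\mathbb R^q$.

Output controllability says that $\xi^TG\not\equiv0$ for every constant $\xi\neq0$. It is necessary for enclosing: if $\xi^TC\mathcal R=0$, stabilizability gives $\xi^Ty_{i0}\to0$ for all inputs.

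The agent is called *exceptional* if $G=Pg$ with an exceptional column $P$ and a rational row vector $g$.

In [5] the followers achieve $y_{i0}-Ch_i\to0$ for a TVF shape satisfying
$$\dot h_i=(A+BK_1)h_i,\qquad i=1,\dots,N,\tag{3}$$
with a freely chosen common gain $K_1$. More generally, a shape is *feasible* if there are feedforward inputs $\upsilon_i$ with
$$\dot h_i=Ah_i+B\upsilon_i .\tag{4}$$

**Definition 2.** Let $k\ge0$ be an integer. The followers *$k$-enclose* the leader, with margin $\delta>0$ and size $R<\infty$, if the following holds for all sufficiently large $t$. Every $\|y_{i0}(t)\|$ is at most $R$, and after any $k$ of the points $y_{i0}(t)$ are deleted, the convex hull of the rest contains the ball of radius $\delta$ about the origin.

In terms of support functions, the last condition is
$$\#\{i:\ \xi^Ty_{i0}(t)\ge\delta\}\ge k+1\quad\text{for every unit vector }\xi.\tag{5}$$

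Let $N_k$ be the least $N$ for which some solution of (2) is $k$-enclosing. Initial states and inputs are unrestricted here, so a lower bound on $N_k$ applies to every protocol, centralized or not.

Let $N_k^{\rm fb}$ be the least $N$ for which this is possible with $y_{i0}=Ch_i$ and a shape (3). An error that tends to zero changes $\delta$ and $R$ arbitrarily little, so $N_k^{\rm fb}$ is the best number within the framework of [5]. Resetting the shape finitely often makes no difference, since only the last piece matters.

For the distributed realization we use the following assumption and known result.

**Assumption 2.3.** The communication graph has a directed spanning tree rooted at the leader, and $\|u_0(t)\|\le\epsilon$ for a known $\epsilon$.

**Lemma 2.4 ([6, Theorem 3]; [5, Section 3.5] with $h_i=0$).** *Under Assumptions 2.2 and 2.3 there is an adaptive protocol that gives $x_i-x_0\to0$ for all initial states. Each agent measures its own output, and each follower receives observer states from its neighbors. The parameters depend only on $(A,B,C)$ and $\epsilon$.*

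## 3. Main results

Section 3.1 proves the lower bounds, and Section 3.2 finds what the shapes (3) achieve. These two steps leave a gap of at most one follower. Section 3.3 constructs the closed curves that close the gap, and Section 3.4 gives the exact answer. Section 3.5 studies the margin in the plane.

### 3.1. Lower bounds for arbitrary protocols

If $G$ has rank one, write $G=Pg$, where $P$ is a polynomial column whose entries have no common zero. By Assumption 2.2, $P$ is independent. Let $\nu\ge1$ be its degree.

**Lemma 3.1.** *Suppose Assumption 2.2 holds, $G$ has rank one and $y_{i0}$ is bounded. Then $y_{i0}=P(D)f_i+\vartheta_i$, where $\vartheta_i$ decays exponentially, $f_i$ is a scalar $C^\nu$ function, and $f_i,\dots,f_i^{(\nu)}$ are bounded.*

*Proof.* Choose $K$ with $A+BK$ Hurwitz and put $v=u_i-u_0-K(x_i-x_0)$. Up to an exponentially decaying term $\vartheta_i$, the signal $y_{i0}$ is the zero-state response to $v$ of
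$$C(sI-A-BK)^{-1}B=G(s)[I-K(sI-A)^{-1}B]^{-1}=P(s)\tilde g(s).$$
This matrix is strictly proper, so $s^\nu\tilde g$ is strictly proper. Let $f_i$ be the zero-state response of $\tilde g$ to $v$. Then $f_i^{(l)}$ is the response of $s^l\tilde g$ for $l\le\nu$, and $P(D)f_i=y_{i0}-\vartheta_i$ is bounded.

Choose $p\in\operatorname{span}P$ of degree $\nu$, and $\tilde p\in\operatorname{span}P$ vanishing at no root of $p$. For $l\le\nu$, Bézout's identity gives $s^l(s+1)^\nu=ap+\tilde a\tilde p$ with $\deg\tilde a<\nu$, and hence $\deg a\le\nu$. Thus $f_i^{(l)}$ is obtained from the bounded signals $p(D)f_i$ and $\tilde p(D)f_i$ through the proper stable filters $a/(s+1)^\nu$ and $\tilde a/(s+1)^\nu$. ∎

**Theorem 3.2.** *Under Assumption 2.2, $N_k\ge q+2k+1$. If the agent is exceptional, then any $q$ followers with bounded relative outputs satisfy*
$$\sup_{t_1>0}\left|\int_0^{t_1}\det[y_{10},\dots,y_{q0}]\,dt\right|<\infty,\tag{6}$$
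*and $N_k\ge q+2k+2$.*

*Proof.* Consider a $k$-enclosing solution at a large time. Clearly $N\ge q+1$. Take any $q-1$ of the vectors $y_{i0}$ and a unit vector $\xi$ orthogonal to them. By (5) for $\xi$ and $-\xi$, at least $2k+2$ other followers have $|\xi^Ty_{i0}|\ge\delta$. Hence $N\ge q+2k+1$.

If equality holds, all the other followers have $|\xi^Ty_{i0}|\ge\delta$. Each of $y_{10},\dots,y_{q0}$ is then at distance at least $\delta$ from the span of the remaining $q-1$. Therefore
$$N=q+2k+1\quad\Longrightarrow\quad|\det[y_{10},\dots,y_{q0}]|\ge\delta^q\ \text{ for all large }t.\tag{7}$$
The determinant is continuous, so it keeps its sign, which is incompatible with (6).

It remains to prove (6). By Lemma 3.1 it suffices to write $\det[P(D)f_1,\dots,P(D)f_q]$ as the derivative of a bounded function.

For $q\ge3$ we may take $P=TE_q$. The determinant is then $\det T$ times the derivative of the ordinary Wronskian of $f_1,\dots,f_q$, which is bounded.

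For $q=2$, the coprime polynomials $p_1,p_2$ have an even ratio, so they are both even or both odd. The second case would give a common zero at $0$. The determinant is thus a linear combination of the terms
$$f_1^{(a)}f_2^{(b)}-f_1^{(b)}f_2^{(a)}=D\sum_{l=0}^{b-a-1}(-1)^lf_1^{(a+l)}f_2^{(b-1-l)},\qquad a<b\le\nu,\quad a,b\text{ even}.$$
Each sum is bounded. ∎

**Remark 1.** By (6), the simplex formed by the leader and any $q$ exceptional followers has signed volume with time average zero. This holds for all inputs, as long as the relative outputs stay bounded.

### 3.2. Enclosing with a common formation gain

The general upper bounds come from the following observation.

**Lemma 3.3.** *Let $H(t)\in\mathbb R^{n\times m}$ be periodic, with $\operatorname{rank}CH(t)=q$ for all $t$. Let $h_i=H\mathbf a_i$, $i=1,\dots,m+2k+1$, with $\mathbf a_i$ from Lemma 2.1. If the columns of $H$ satisfy (3), or (4), then so do the $h_i$, and $y_{i0}=Ch_i$ is $k$-enclosing.*

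*Proof.* The first claim is linearity. For a unit vector $\xi$ we have $\xi^TCH(t)\neq0$, so the $(k+1)$-th largest of the numbers $\xi^TCH(t)\mathbf a_i$ is positive. It is continuous in $(t,\xi)$ and periodic in $t$, so it has a positive minimum. This gives (5). ∎

For $q\ge3$ we shall also use the chain of $q+1$ integrators
$$f^{(q+1)}=u,\qquad x=[f,\dots,f^{(q)}]^T,\qquad y=P(D)f,\tag{8}$$
where the entries of $P$ are $s^{q-1}+s^{q-3}$ and the monomials $s^l$ with $0\le l\le q$, $l\notin\{q-1,q-3\}$. They are independent and have no common zero, so the agent is controllable, observable and output controllable. It is not exceptional: the two largest degrees in $\operatorname{span}P$ differ by one, while they differ by two for any column equivalent to $E_q$.

**Theorem 3.4.** *Suppose Assumption 2.2 holds.*

1. *$N_k^{\rm fb}\le q+2k+2$.*
2. *If $q=2$ and the agent is not exceptional, then $N_k^{\rm fb}=2k+3$.*
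3. *For the agent (8), $N_k^{\rm fb}=q+2k+2$.*

*Proof.* (1) By pole placement, choose $K_1$ so that the restriction $\Lambda$ of $A+BK_1$ to $\mathcal R$ has simple eigenvalues in $\mathrm j\mathbb Z$. Then $e^{\Lambda t}$ is periodic. Consider the set of triples
$$(t,\xi,H_0)\in\mathbb R\times S^{q-1}\times\mathcal R^{q+1}\quad\text{with}\quad\xi^TCe^{\Lambda t}H_0=0.$$
The functional $\xi^TCe^{\Lambda t}$ on $\mathcal R$ is never zero. So this set is a smooth vector bundle over a base of dimension $q$, with fibers of codimension $q+1$ in $\mathcal R^{q+1}$. Its dimension is $\dim\mathcal R^{q+1}-1$, and its projection to $\mathcal R^{q+1}$ has measure zero. For $H_0$ outside the projection, $H=e^{\Lambda t}H_0$ satisfies Lemma 3.3 with $m=q+1$.

(2) There are $\omega>0$, with $\mathrm j\omega$ not an eigenvalue of $A$, and a complex vector $v$ such that $G(\mathrm j\omega)v$ has independent real and imaginary parts. If $G$ has rank two, solve $G(\mathrm j\omega)v=[1,\mathrm j]^T$ at a generic $\omega$. If it has rank one, solve $G(\mathrm j\omega)v=P(\mathrm j\omega)$ at a generic $\omega$ and use $\Delta(s,-s)\not\equiv0$.

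Put $w=(\mathrm j\omega I-A)^{-1}Bv$. Its real and imaginary parts are independent, so some real $K_1$ has $K_1w=v$. Then $(A+BK_1)w=\mathrm j\omega w$, and the columns of
$$H(t)=[\operatorname{Re}(we^{\mathrm j\omega t}),\ \operatorname{Im}(we^{\mathrm j\omega t})]\tag{9}$$
satisfy (3). The matrix $CH(t)$ is the invertible matrix $CH(0)$ times a rotation. Lemma 3.3 and Theorem 3.2 give the claim.

(3) Suppose a shape (3) is $k$-enclosing with $N=q+2k+1$. Then $Ch_i=P(D)f_i$, where all $f_i$ solve one real constant-coefficient equation of order $q+1$. Let $\Sigma$ be the set of its characteristic roots on the imaginary axis. Then $\Sigma=-\Sigma$ and $|\Sigma|\le q+1$.

Since $P(\lambda)\ne0$ for every $\lambda$, the highest term $t^le^{\lambda t}$ of each mode of $f_i$ also appears in $P(D)f_i$. As $P(D)f_i$ is bounded, $f_i$ is a combination of the $e^{\lambda t}$, $\lambda\in\Sigma$, plus an exponentially decaying term. Up to such a term, $\det[Ch_1,\dots,Ch_q]$ is therefore a combination of the functions
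$$\Delta(\lambda_1,\dots,\lambda_q)\,e^{(\lambda_1+\dots+\lambda_q)t},\qquad S=\{\lambda_1,\dots,\lambda_q\}\subseteq\Sigma,\quad|S|=q.$$

If the exponent is zero, then $\Sigma\setminus S\subseteq\{0\}$, so $S=-S$. The polynomial $\prod_{\lambda\in S}(s-\lambda)$ then has no terms $s^{q-1}$ or $s^{q-3}$. It lies in $\operatorname{span}P$ and vanishes on $S$, so $\Delta(\lambda_1,\dots,\lambda_q)=0$. The determinant thus has a bounded integral, contradicting (7). Part 1 gives the matching upper bound. ∎

**Remark 2.** Enclosing the leader in the whole reachable subspace would take $\dim\mathcal R+2k+1$ followers. Part 1 removes this dependence on the state dimension.

### 3.3. Closed curves with a nonvanishing generalized Wronskian

To save the last follower we need a square matrix $CH$ in Lemma 3.3. Let $P$ be a polynomial column with $q\ge2$ entries. A *frame* for $P$ is a row $f=[f_1,\dots,f_q]$ of real trigonometric polynomials such that
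$$W(f)=\det[P(D)f_1,\dots,P(D)f_q]$$
has no zero. If there is no frame, $P$ is *obstructed*. Our goal is to show that an independent obstructed column is exceptional.

The first lemma turns a curve slowly, as in the "telephone wire" construction for nondegenerate curves [14].

**Lemma 3.5.** *Equivalent polynomial columns are either both obstructed or both unobstructed.*

*Proof.* A constant matrix $T$ multiplies $W$ by $\det T$. So it suffices to compare $P$ with $gP$ for a polynomial $g\neq0$. If $f$ is a frame for $gP$, then $g(D)f$ is a frame for $P$.

Conversely, let $f$ be a frame for $P$. Let $U_l(\theta)$ be the rotation by $\theta$ in the coordinate plane $(l,l+1)$, and put
$$U(t)=U_1(2t)U_2(4t)\cdots U_{q-1}(2^{q-1}t).$$
A sum $\sum c_l2^l$ with $c_l\in\{0,\pm1\}$ vanishes only if all $c_l$ do. Hence the mean of $U$ is the product of the means of its factors. These are diagonal projections that together annihilate every coordinate, so $U$ has mean zero.

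For rational $\varepsilon>0$ let $f_\varepsilon(t)=f(t)U(\varepsilon t)$. Uniformly in $t$,
$$P(D)f_\varepsilon=(P(D)f)\,U(\varepsilon t)+O(\varepsilon),$$
so $f_\varepsilon$ is a frame for small $\varepsilon$. Its frequencies are $\omega+\varepsilon l$, where $(\omega,l)$ ranges over a fixed finite set and $l\ne0$. For small $\varepsilon$ we have $g(\mathrm j(\omega+\varepsilon l))\ne0$ for all of them. Then $f_\varepsilon=g(D)\tilde f$ for a real trigonometric polynomial $\tilde f$, which is a frame for $gP$. ∎

We may therefore call a rational column obstructed if it becomes so when its denominators are cleared.

Next we perturb a harmonic motion to second order. Call $\sigma\in(\mathrm j\mathbb Q)^q$ *symmetric* if its entries are distinct and form a set that is closed under negation. Define a polynomial vector $\alpha$ and a polynomial matrix $M$ by
$$\alpha_a(z)=\Delta(\sigma+ze_a),\qquad M_{ab}(z)=\Delta(\sigma+ze_a-ze_b).$$

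**Lemma 3.6.** *Let $P$ be an independent obstructed polynomial column, and let $\sigma$ be symmetric.*

1. *$\Delta(\sigma)=0$.*
2. *Suppose $\alpha\not\equiv0$. If polynomial vectors $c,d$ satisfy $\alpha(z)^Tc(z)\equiv0$ and $\alpha(-z)^Td(z)\equiv0$, then $c^TMd\equiv0$.*
3. *Let $a\ne b$. Suppose that deleting column $a$ of $Z=[P(\sigma_1),\dots,P(\sigma_q)]$ leaves independent columns, and likewise for column $b$. Then $M_{ab}\equiv0$.*

*Proof.* Define $a'$ by $\sigma_{a'}=-\sigma_a$. For $c\in\mathbb C^q$ put $c_a^*=\overline{c_{a'}}$. Take $z\in\mathrm j\mathbb Q\setminus\{0\}$, vectors $c,\hat c\in\mathbb C^q$ and a real $\varepsilon$, and set
$$f_a=e^{\sigma_at}\left[1+\varepsilon(c_ae^{zt}+c_a^*e^{-zt})+\varepsilon^2(\hat c_ae^{2zt}+\hat c_a^*e^{-2zt})\right].$$
Then $f_{a'}=\overline{f_a}$. Replacing each conjugate pair by its real and imaginary parts gives a real row $\tilde f$ with $W(f)=\gamma W(\tilde f)$. The constant $\gamma\ne0$ depends only on the pairing. Hence $W(f)/\gamma$ is real, and it has a zero because $P$ is obstructed.

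(1) The entries of $\sigma$ sum to zero, so $W(f)\equiv\Delta(\sigma)$ at $\varepsilon=0$. Thus $\Delta(\sigma)=0$, and the diagonal of $M$ vanishes.

(2) By multilinearity, uniformly in $t$,
$$\begin{aligned}W(f)={}&\varepsilon\left[\alpha(z)^Tc\,e^{zt}+\alpha(-z)^Tc^*e^{-zt}\right]\\&+\varepsilon^2\left[c^TM(z)c^*+(\alpha(2z)^T\hat c+\mu_+)e^{2zt}+(\alpha(-2z)^T\hat c^*+\mu_-)e^{-2zt}\right]+O(\varepsilon^3),\end{aligned}$$
where $\mu_\pm$ do not depend on $\hat c$. Since $W(f)/\gamma$ is real, the coefficients of opposite frequencies in each bracket vanish together. In particular, $c\mapsto c^*$ maps $\ker\alpha(z)^T$ onto $\ker\alpha(-z)^T$.

Suppose $\alpha(2z)\ne0$, which excludes finitely many $z$. Take $c\in\ker\alpha(z)^T$ and choose $\hat c$ to cancel the terms $e^{\pm2zt}$. Then
$$W(f)=\varepsilon^2c^TM(z)c^*+O(\varepsilon^3).$$
This function has a zero for every $\varepsilon$, so $c^TM(z)c^*=0$.

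The sesquilinear form $(c,\tilde c)\mapsto c^TM(z)\tilde c^*$ on $\ker\alpha(z)^T$ thus vanishes on the diagonal. By polarization it is zero. This proves the asserted polynomial identity at infinitely many $z$, and hence at all $z$.

(3) The matrix $Z$ has rank $q-1$. Take $\xi\neq0$ with $\xi^TZ=0$, and let $p=\xi^TP\not\equiv0$. Replacing column $a$ by a vector $v$ in $\det Z$ gives a nonzero functional of $v$ that vanishes on the range of $Z$. The same is true for $b$. Hence
$$\alpha_a(z)=n_a\,p(\sigma_a+z),\qquad\alpha_b(z)=n_b\,p(\sigma_b+z),\qquad n_an_b\ne0.$$

Replacing columns $a,b$ by $v,w$ gives an alternating form on the two-dimensional quotient of $\mathbb C^q$ by the other columns. Since $\xi$ is a nonzero functional on this quotient, the form equals $(\eta^Tv)(\xi^Tw)-(\xi^Tv)(\eta^Tw)$ for some $\eta$. Put
$$\psi=\eta^TP/p,\qquad\phi(s)=\psi(s)-\psi(\sigma_a+\sigma_b-s).$$
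Then
$$M_{ab}(z)=p(\sigma_a+z)p(\sigma_b-z)\phi(\sigma_a+z),\qquad M_{ba}(z)=-p(\sigma_a-z)p(\sigma_b+z)\phi(\sigma_b+z).$$

Apply part 2 with $c=\alpha_b(z)e_a-\alpha_a(z)e_b$ and $d(z)=c(-z)$. This gives
$$\alpha_b(z)\alpha_a(-z)M_{ab}(z)+\alpha_a(z)\alpha_b(-z)M_{ba}(z)\equiv0.$$
After the common nonzero factors are cancelled, it reads $\phi(\sigma_a+z)\equiv\phi(\sigma_b+z)$. A rational function with a nonzero period is constant. Since $\phi(\sigma_a+\sigma_b-s)=-\phi(s)$, the constant is zero. ∎

**Lemma 3.7.** *An independent obstructed column with three entries is balanced.*

*Proof.* By Lemma 3.5, assume that the entries are polynomials without a common zero and that $P(0)=e_1$. The function $\rho=p_3/p_2$ is not constant. Take $\sigma=(x,-x,0)$ with $x\in\mathrm j\mathbb Q$. Below, finitely many values of $x$ are excluded. In particular $p_2(\pm x)\ne0$, so neither $P(x)$ nor $P(-x)$ is parallel to $P(0)$.

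Suppose first that $P(s)$ and $P(-s)$ are not identically parallel. Lemma 3.6(3) with $(a,b)=(1,3)$ gives $\Delta(x+z,-x,-z)=0$ for all $z$ and infinitely many $x$. This polynomial therefore vanishes identically, so $P$ is balanced.

Otherwise $P(-s)$ is a constant multiple of $P(s)$, because the entries have no common zero. Setting $s=0$ shows that $P$ is even. We rule this case out.

Now $\alpha_3\equiv0$ and $\alpha_1\not\equiv0$. Lemma 3.6(2) with $c=e_3$ and $d=\alpha_2(-z)e_1-\alpha_1(-z)e_2$ gives $\alpha_2(-z)M_{31}(z)\equiv\alpha_1(-z)M_{32}(z)$. With $z=x+w$ and evenness, this is
$$\Delta(x,2x+w,0)\,\Delta(w,x,x+w)=\Delta(w,x,0)\,\Delta(x,2x+w,x+w).$$
Both factors on the right vanish at $w=0$. Differentiating there yields
$$0=\Delta(x,2x,0)\det[P(0),P(x),P'(x)]=p_2(x)^3p_2(2x)\,[\rho(2x)-\rho(x)]\,\rho'(x).$$
This cannot hold for infinitely many $x$, since a nonconstant rational function satisfies neither $\rho'\equiv0$ nor $\rho(2s)\equiv\rho(s)$. ∎

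By (1), $E_3$ is balanced. This is the group law of the cuspidal cubic. Determinantal functional equations of this kind are classical (see [15]), and we give a direct proof of the rational cases that we need.

**Lemma 3.8.**

1. *If $m\ge3$ and $[1,s,\dots,s^{m-2},F]^T$ is balanced, then $F\in\operatorname{span}E_m$.*
2. *An independent balanced column with three entries is equivalent to $E_3$.*

*Proof.* (1) Fix distinct real points $s_1,\dots,s_{m-2}$ that are not poles of $F$, and let $\tau$ be their sum. Let $L$, of degree at most $m-3$, interpolate $F$ at these points. Put $\pi(s)=\prod_b(s-s_b)$ and $Q=(F-L)/\pi$.

Row operations replace the last two entries of the column by $\pi$ and $\pi Q$. The determinant at $s_1,\dots,s_{m-2},w,-\tau-w$ becomes block triangular, and its vanishing gives
$$Q(w)\equiv Q(-\tau-w).$$
The poles of $Q$ are those of $F$. They are symmetric about $-\tau/2$ for infinitely many $\tau$, so there are none, and $F$ is a polynomial.

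If $\deg F\le m-2$ we are done. Otherwise scale $F$ to $s^\nu+cs^{\nu-1}+\cdots$. Then $Q=s^l+(c+\tau)s^{l-1}+\cdots$, where $l=\nu-m+2\ge1$. The roots of $Q$ have mean $-\tau/2$, so $c+\tau=l\tau/2$ for infinitely many $\tau$. Hence $l=2$ and $c=0$, as required.

(2) Choose a basis of the span with distinct degrees, and divide by the element of largest degree. We obtain an equivalent column $[1,\phi,\psi]^T$ in which $\phi$, $\psi$ and $\psi/\phi$ vanish at infinity. Being balanced means
$$[\psi(w)-\psi(-x-w)]\,[\phi(x)-\phi(w)]=[\phi(w)-\phi(-x-w)]\,[\psi(x)-\psi(w)].\tag{10}$$
In terms of the odd and even parts of $\phi$,
$$\phi(w)-\phi(-x-w)=[\phi_o(w)+\phi_o(w+x)]+[\phi_e(w)-\phi_e(w+x)].$$
As $w\to\infty$ the brackets are $2\phi_o(w)(1+o(1))$ and $-x\phi_e'(w)(1+o(1))$. At least one of $\phi_o,\phi_e'$ is nonzero. So the sum is $(\ell_1(x)+o(1))w^{-m_1}$, where $\ell_1\neq0$ is a real polynomial of degree at most one and $m_1$ does not depend on $x$. Define $\ell_2,m_2$ from $\psi$ in the same way.

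Letting $w\to\infty$ in (10) for generic $x$ gives $m_1=m_2$ and $\phi/\psi=\ell_1/\ell_2$. This ratio is unbounded at infinity, so it is a polynomial of degree one. The column is therefore equivalent to $[1,s,1/\psi]^T$, and part 1 finishes the proof. ∎

The next lemma shows that $E_{q-1}$ has essentially one obstructed extension.

**Lemma 3.9.** *Let $q\ge3$ and let $r$ be a real rational function. If $[E_{q-1}^T,r]^T$ is obstructed, then $s\,r(s)\in\operatorname{span}E_q$.*

*Proof.* Since $\operatorname{span}(sE_{q-1})\subset\operatorname{span}E_q$, we may assume that the column is independent. Let $g$ be the denominator of $r$ in lowest terms.

*The cases $q=3,4$.* We first show that the column is balanced. For $q=3$ this is Lemma 3.7. For $q=4$, multiply the column by $g$ and take a symmetric $\sigma=(x,-x,w,-w)$ that avoids the zeros of $g$. After column $a$ of $Z$ is deleted, the minor of the first three rows is, by (1), a nonzero multiple of $-\sigma_a\ne0$. Lemma 3.6(3) gives
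$$\Delta(x+z,-x,w-z,-w)=0.$$
This polynomial identity holds for a Zariski dense set of $(x,w)$, so it holds for all $x,w,z$. These arguments fill the zero-sum hyperplane.

In both cases, expand the determinant of $[E_{q-1}^T,r]^T$ along the last row. On the zero-sum hyperplane, (1) shows that the minor of $r(s_a)$ is $-s_a$ times the Vandermonde determinant of the other points. The determinant is thus minus that of $[1,s,\dots,s^{q-2},sr]^T$. Lemma 3.8(1) gives the claim.

*The case $q\ge5$.* We use induction in steps of two. Choose a rational $\omega>0$ with $g(\mathrm j\omega)\ne0$, and let $\chi=s^2+\omega^2$. Write $r=\ell+\chi\tilde r$, where the real affine function $\ell$ interpolates $r$ at $\pm\mathrm j\omega$. Then $g\tilde r$ is a polynomial, and our column is equivalent to
$$g\,[1,\ s,\ \chi E_{q-3}^T,\ \chi\tilde r]^T.$$

Suppose its last $q-2$ entries had a frame $\tilde f$. They annihilate $\cos\omega t$ and $\sin\omega t$. So the row $[\cos\omega t,\sin\omega t,\tilde f]$ would give a block triangular matrix, whose first diagonal block has determinant $\omega|g(\mathrm j\omega)|^2\neq0$. This row would be a frame, which is impossible.

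By Lemma 3.5, $[E_{q-3}^T,\tilde r]^T$ is obstructed. By induction, $s\tilde r\in\operatorname{span}E_{q-2}$. Hence $sr=s\ell+\chi s\tilde r\in\operatorname{span}E_q$. ∎

**Theorem 3.10.** *An independent polynomial column with $q\ge2$ entries has a frame if and only if it is not exceptional. If it is exceptional, $W(f)$ has a zero for every smooth real periodic row $f$.*

*Proof.* Let $P$ be exceptional. A common polynomial factor of its entries can be absorbed into $f$. The proof of Theorem 3.2 then writes $W(f)$ as the derivative of a periodic function, so $W(f)$ has a zero.

Conversely, let $P$ be obstructed. For $q=2$, Lemma 3.6(1) gives $\Delta(s,-s)\equiv0$, so $p_1/p_2$ is even. For $q=3$, apply Lemmas 3.7 and 3.8(2).

For $q\ge4$ we use induction. By Lemma 3.5, assume $P(0)=e_q$, and let $\bar P$ consist of the first $q-1$ entries. If $\bar f$ were a frame for $\bar P$, then $[\bar f,1]$ would be a frame for $P$. So $\bar P$ is obstructed, and by induction it is equivalent to $E_{q-1}$.

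Thus $P$ is equivalent to some $[E_{q-1}^T,r]^T$. By Lemma 3.9, the $q$ independent entries of $s[E_{q-1}^T,r]^T$ lie in $\operatorname{span}E_q$. They form a basis of it, so $P$ is equivalent to $E_q$. ∎

### 3.4. Enclosing with the minimum number of followers

We now return to agents with any number of inputs.

**Theorem 3.11.** *Suppose Assumption 2.2 holds and $q\ge2$. For every $k\ge0$,*
$$N_k=\begin{cases}q+2k+2,&\text{if the agent is exceptional},\\ q+2k+1,&\text{otherwise}.\end{cases}$$
*The minimum is attained by a feasible shape in which $h_i$ and $\upsilon_i$ are trigonometric polynomials. If Assumption 2.3 also holds, a fully distributed protocol makes $N_k$ followers $k$-enclose the leader from all initial states.*

*Proof.* Theorem 3.2 gives the lower bounds. For an exceptional agent, the shape built in Theorem 3.4(1) attains the bound.

Let the agent be nonexceptional, and put $\Gamma(s)=C\operatorname{adj}(sI-A)B$. We claim that there is a real polynomial vector $v$ for which $P=\Gamma v$ is independent and not exceptional. If $\Gamma$ has rank one, let $v$ select a nonzero column.

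Suppose the rank is at least two. By interpolation we may prescribe $v$ at finitely many real points. No constant $\xi\ne0$ satisfies $\xi^T\Gamma(s)=0$ at infinitely many points. So we can successively choose distinct points $s_1,\dots,s_q$, and values of $v$ there, that make $P(s_1),\dots,P(s_q)$ linearly independent. This makes $P$ independent.

Some two rows of $\Gamma(s)$, say the first two, are independent at all but finitely many $s$. At those points $(p_1,p_2)$ can be prescribed freely. Prescribe $(0,1)$ at $q+1$ new generic points, and $(1,0)$ at the negative of one of them. Then $p_1/p_2$ is not even. It is also nonzero with at least $q+1$ zeros, so it is not a ratio of two elements of $\operatorname{span}E_q$. This proves the claim.

By Theorem 3.10, $P$ has a frame $f$. Define
$$H=\operatorname{adj}(DI-A)\,Bv(D)f,\qquad\Upsilon=\det(DI-A)\,v(D)f.$$
Then $\dot H=AH+B\Upsilon$, and $CH=P(D)f$ is always invertible. Lemma 3.3 with $m=q$ gives a feasible $k$-enclosing shape for $q+2k+1$ followers. It is realized by $x_i=x_0+h_i$ and $u_i=u_0+\upsilon_i$.

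Finally, for any feasible shape, the variables $x_i-h_i$, $u_i-\upsilon_i$ and $y_i-Ch_i$ obey (2). Applying Lemma 2.4 to them gives $y_{i0}-Ch_i\to0$, and hence $k$-enclosing. ∎

Theorems 3.4 and 3.11 together measure how far the formation class of [5] can be improved for this task.

**Corollary 3.12.** *Under Assumption 2.2, $N_k\le N_k^{\rm fb}\le N_k+1$. If $q=2$ or the agent is exceptional, then $N_k^{\rm fb}=N_k$. For every $q\ge3$, the agent (8) has $N_k^{\rm fb}=N_k+1$ for all $k$.*

**Remark 3.** The protocol in Theorem 3.11 is that of [5, Section 3.5] with $K_1h_i$ replaced by $\upsilon_i$. The follower is saved by the choice of shape alone.

**Remark 4.** Any vectors in $\mathbb R^q$ may replace the $\mathbf a_i$ in this construction. So nonexceptional agents, even with a single input, can hold any prescribed configuration up to a periodic linear map that is always invertible. By (6), exceptional agents cannot hold a spanning configuration up to a bounded linear map with bounded inverse.

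### 3.5. The enclosing margin in the plane

Being exceptional is an algebraic condition, and a small change of the model can destroy it. The next theorem shows that the margin gained in this way is small. For $q=2$ and $G=Pg$ as in Section 3.1, put
$$\kappa=\sup_{\omega\in\mathbb R}\frac{2\,|\operatorname{Im}(\overline{p_1(\mathrm j\omega)}\,p_2(\mathrm j\omega))|}{\|P(\mathrm j\omega)\|^2}.\tag{11}$$
The agent is exceptional exactly when $\kappa=0$.

**Theorem 3.13.** *Suppose Assumption 2.2 holds, $q=2$ and $G$ has rank one. If three followers $0$-enclose the leader, then $\delta/R\le\kappa$. Conversely, for every $\kappa'\in(0,\kappa)$, some shape (3) with three followers has $\delta/R\ge\kappa'/4$.*

*Proof.* By the proof of (7), each of $y_{10},y_{20}$ is eventually at distance at least $\delta$ from the line spanned by the other. With $J=\tfrac12(\|y_{10}\|^2+\|y_{20}\|^2)$ we get $J\ge\delta^2$ and
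$$|\det[y_{10},y_{20}]|\ge\delta\max(\|y_{10}\|,\|y_{20}\|)\ge(\delta/R)J.$$
The sign of the determinant is eventually constant.

Multiply the functions $f_1,f_2$ of Lemma 3.1 by a smooth cutoff that is supported in $[0,t_1]$, equals one on $[1,t_1-1]$, and has derivatives bounded independently of $t_1$. Let $\hat f_1,\hat f_2$ be the Fourier transforms of the products. Lemma 3.1 and Parseval's identity give
$$\int_0^{t_1}\det[y_{10},y_{20}]\,dt=\frac1{2\pi}\int\det[\overline{P(\mathrm j\omega)},P(\mathrm j\omega)]\ \overline{\hat f_1}\,\hat f_2\,d\omega+O(1).$$
The integrand on the right has modulus at most $\tfrac\kappa2\|P(\mathrm j\omega)\|^2(|\hat f_1|^2+|\hat f_2|^2)$. A second use of Parseval's identity yields
$$\frac\delta R\int_0^{t_1}J\,dt\le\kappa\int_0^{t_1}J\,dt+O(1).$$
Letting $t_1\to\infty$ proves $\delta/R\le\kappa$.

For the converse, take a generic $\omega$ at which the quotient in (11) exceeds $\kappa'$, and use (9) with $Cw=P(\mathrm j\omega)$. If $\lambda_1\ge\lambda_2$ are the singular values of $CH(0)$, the quotient equals $2\lambda_1\lambda_2/(\lambda_1^2+\lambda_2^2)\le2\lambda_2/\lambda_1$. Let $h_i=H\mathbf a_i$, where the $\mathbf a_i$ form an equilateral triangle on the unit circle. Its inradius is $1/2$, so we may take $\delta=\lambda_2/2$ and $R=\lambda_1$. ∎

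## 4. Examples

The two examples below are computed in closed form, with $k=0$.

**Example 1.** Consider a mass in a planar elastic well, pushed in one fixed direction:
$$\ddot y+\zeta\dot y+\operatorname{diag}(1,2)\,y=[1,1]^Tu,\qquad\zeta\ge0.$$
Here $P=[s^2+\zeta s+2,\ s^2+\zeta s+1]^T$. For $\zeta=0$ the agent is exceptional, so no controller lets three followers enclose the leader.

For $\zeta>0$ three followers suffice, but the margin is small. With $w=\omega^2-\frac32$ we have
$$2|\omega|\le\tfrac52+w\le6\left(\tfrac12+2w^2\right)\le6\|P(\mathrm j\omega)\|^2.$$
The numerator in (11) is $2\zeta|\omega|$, so every controller has $\delta/R\le6\zeta$.

A fourth follower removes this limitation. Let $c_i=\cos(\sqrt{5/3}\,t+2\pi i/3)$. Take $f_i=3c_i-1$ for $i=1,2,3$, and $f_4=1$. These functions define a shape (3) with characteristic polynomial $s(s^2+\frac53)(s+1)$, and
$$Ch_i=c_i\begin{bmatrix}1\\-2\end{bmatrix}-\begin{bmatrix}2\\1\end{bmatrix}+\zeta\dot f_i\begin{bmatrix}1\\1\end{bmatrix}\quad(i\le3),\qquad Ch_4=\begin{bmatrix}2\\1\end{bmatrix}.$$
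At all times $\max c_i\ge\frac12$ and $\min c_i\le-\frac12$. Hence we may take $\delta=\sqrt{5/17}-\sqrt{30}\,\zeta$ and $R=\sqrt{10}+\sqrt{30}\,\zeta$. This gives $\delta/R>1/10$ for all $\zeta\in[0,0.03]$.

**Example 2.** For $q=3$ the agent (8) is
$$f^{(4)}=u,\qquad y=[f+f'',\ f',\ f''']^T.$$
By Theorem 3.4, every enclosing shape (3) needs at least five followers. Now take
$$f_1=8\cos t-\cos3t,\quad f_2=8\sin t-\sin3t,\quad f_3=\sin2t,\quad f_4=-f_1-f_2-f_3,$$
with $h_i=[f_i,f_i',f_i'',f_i''']^T$ and $\upsilon_i=f_i^{(4)}$. Direct expansion gives
$$\det[Ch_1,Ch_2,Ch_3]=-48\,(8+4\sin^22t+5\cos2t)\le-144.$$
These four followers form a tetrahedron that never degenerates and has the leader at its centroid.

## 5. Conclusion

For identical stabilizable, detectable and output controllable linear agents with $q\ge2$ outputs, $k$-enclosing a leader takes exactly $q+2k+1$ followers, or $q+2k+2$ when the agent is exceptional. The conservation law (6) is the only obstruction that the dynamics add to the geometric bound. The formation class of [5] is always within one follower of the minimum, and this loss occurs in every output dimension $q\ge3$.

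Two questions remain open. The construction in Section 3.3 is perturbative, and it does not determine the best ratio $\delta/R$ for $q\ge3$. We also have not classified the agents with $q\ge3$ for which the shapes (3) are already optimal.
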